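# Honest adaptive confidence sets and exact bandwidth selection in nonparametric regression with one-sided errors

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study nonparametric regression with one-sided errors when both the smoothness of the frontier and the location-dependent sharpness of the errors are unknown. We show that the error of a frontier estimator can be measured from the data on its own scale, however small that scale is. This yields confidence bands which contain the frontier outside a prescribed fraction of every short cell. They are honest over an arbitrarily rough Hölder ball and adapt to arbitrarily high smoothness, without self-similarity conditions or logarithmic loss. In Gaussian regression no such bands exist. The same method selects bandwidth and polynomial degree with oracle constant arbitrarily close to one, for every frontier and every $L_q$-loss. Under a second order tail condition we also determine the exact range of adaptation for $L_q$-confidence balls.

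*AMS 2000 subject classifications:* 62G08, 62G15, 62G32.

*Keywords and phrases:* adaptive inference, cross-validation, fractional derivative, frontier estimation, non-regular regression.

## 1. Introduction

A frontier $f$ is to be recovered from

$$Y_j=f(X_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

where the pairs $(X_j,\varepsilon_j)$ are i.i.d., $X_j$ is uniform on $[0,1]$ and $\varepsilon_j\le0$. We suppose that the conditional tail $S_x(y)=P(\varepsilon_1>-y\mid X_1=x)$ satisfies

$$S_x(y)=\mathfrak c_x\,y^{\mathfrak a_x}|\log y|^{\mathfrak b_x}(1+o(1)),\qquad y\downarrow0,\tag{1.2}$$

with unknown functions $\mathfrak a_x,\mathfrak b_x,\mathfrak c_x$. Up to reparametrisation, this is the tail model of Jirak, Meister and Reiß [9, 10]. For constant tail parameters and a $\beta$-Hölder frontier, their estimator attains in $L_q$ the rate

$$r_n(\beta,x)=\big(n(\log n)^{\mathfrak b_x}\big)^{-\beta/(\mathfrak a_x\beta+1)}\tag{1.3}$$

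without knowing $\beta$ or the tail.

An adaptive rate leaves two questions open. First, it does not tell the user how far the estimate is from $f$, because it involves the unknown $\beta$. Second, it does not say that the selected estimator is nearly the best available one. In [10, Table 1] the adaptive estimator has about three times the loss of the best base estimator. Both questions call for an estimate of the loss, and it is pointed out in [9] that cross-validation and unbiased risk estimation do not carry over from mean regression. Bandwidth rules for frontiers of known smoothness are given by Hall and Park [7] and Hall and Van Keilegom [8].

In Gaussian regression the first question has a largely negative answer; see Li [11] and Low [12]. Adaptive uniform bands require restrictions such as the self-similarity condition of Giné and Nickl [6]. Even bands that only have to cover $f$ at most points cannot adapt beyond smoothness $2\beta_0$ if they are honest over a $\beta_0$-Hölder ball, as shown by Cai, Low and Ma [3].

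We show that this barrier disappears in model (1.1), (1.2). There are three main results.

1. **Confidence bands (Theorem 3.1).** For any $\beta_0>0$ and any upper bound on $\beta$, there is an honest band, covering most points of every short cell, whose local width is of order (1.3). Its width is asymptotically that of the best band an oracle knowing $f$ could draw around any base estimator.
2. **Bandwidth selection (Theorem 3.2).** A validation rule attains the $L_q$-loss of the best base estimator up to a factor arbitrarily close to one, for every $f$. This is a counterpart of Stone's theorem [16] on cross-validation.
3. **Confidence balls (Theorems 3.3 and 4.2).** Under a second order tail condition, honest $L_q$-balls adapt from $\beta_0$ to $\beta$ if $(2q-\mathfrak a)\beta\le2q\beta_0+1$. Under the $\chi^2$-condition used for the lower bounds in [9], this inequality is also necessary.

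The mechanism is simplest when $S_x(y)=\mathfrak cy^{\mathfrak a}$ near zero. For a function $g$ close to $f$ and small $z$,

$$P(Y-g(X)>z)=\mathfrak c\int_0^1(f(x)-g(x)-z)_+^{\mathfrak a}\,dx .$$

The residual tail is thus an Abel transform of the distribution of $f-g$, and a fractional derivative inverts it. The inversion needs the error tail on the scale of $f-g$, where it cannot be observed. Under (1.2) it can be measured on coarse scales and extrapolated. In effect, self-similarity of the noise replaces self-similarity of the signal. Theorem 4.3 shows that regular variation alone would not suffice.

The closest earlier work is by Reiß and Selk [13] and Reiß and Wahl [14]. They estimate integral functionals of the boundary for $\mathfrak a=1$, known intensity and $\beta\le1$, and [14] finds the $L_q$-testing rate in that setting. For $\mathfrak a=1$ our statistic (2.4) is essentially their pseudo-estimator, and Theorem 4.2 uses the sparse prior of [14]. Estimating the loss on a second sample follows Robins and van der Vaart [15], and selection by pairwise comparisons is in the spirit of Birgé [1].

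Unlike [9] we use a random design, since a rough function can oscillate unseen between equidistant points. Section 2 describes the procedures. Sections 3 and 4 state the upper and lower bounds, which are proved in Sections 5 and 6. The base estimators are analysed in Section 7 and the tail estimators in Section 8.

## 2. Methodology

Fix bounds $0<\mathfrak a_-\le\mathfrak a_+$, a minimal smoothness $\beta_0>0$ and a maximal polynomial degree $\beta^*\ge\beta_0-1$. Choose $\kappa>0$ with

$$2\kappa<\frac1{\mathfrak a_+(\beta^*+1)+1},\qquad\frac1{\mathfrak a_-\beta_0+1}<1-\kappa,\tag{2.1}$$

and put

$$\nu=\tfrac13\min(\kappa,\kappa\beta_0,\kappa/\mathfrak a_+,\mathfrak a_-),\qquad\mathcal U=[n^{-1/\nu},n^{-\nu}].$$

Partition $[0,1]$ into dyadic *cells* $I$ of common length $|I|\in[n^{-\kappa},2n^{-\kappa})$. For any interval $I$, let $\lambda_I$ be its normalised Lebesgue measure and $\|\cdot\|_{q,I}$ the $L_q(\lambda_I)$-(quasi)norm. The index is dropped for $[0,1]$.

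The last $N=\lceil n/\log n\rceil$ observations form the validation sample, and the others form the training sample. If any step below is undefined, the output is set to zero.

**Base estimators.** Let $h\in[n^{\kappa-1},n^{-2\kappa}]$ be a power of two and let $0\le p\le\beta^*$. On each dyadic *block* $B$ of length $h$, consider the polynomials $Q$ of degree at most $p$ with $\sup_B|Q|\le n$ and $Q(X_j)\ge Y_j$ at all training points in $B$. Let $\tilde f_{h,p}$ be the one minimising $\int_BQ$, with ties broken by minimising $\int_BQ^2$. This is a blockwise version of the estimators in [9] and in Drees, Neumeyer and Selk [5]. We write $\mathcal G$ for the family of all $\tilde f_{h,p}$, and $h(g)$ for the bandwidth of $g\in\mathcal G$.

The remaining steps are carried out separately on each cell $I$.

**Tail estimator.** Fix any $g_*\in\mathcal G$ and put $y_i=n^{-\nu/i}$. Define $\hat A(y)=\hat{\mathfrak c}\,y^{\hat{\mathfrak a}}|\log y|^{\hat{\mathfrak b}}$ by the three equations

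$$\hat A(y_i)=\frac{\#\{j\le n-N:\ X_j\in I,\ Y_j-g_*(X_j)>-y_i\}}{(n-N)|I|},\qquad i=1,2,3.\tag{2.2}$$

**Validation statistic.** Fix an integer $M\ge2\mathfrak a_++2$. For $\phi\in C_c^\infty(\mathbb R)$ and $a\in[\mathfrak a_-/2,2\mathfrak a_+]$ set

$$\psi_a(z)=\frac1{\Gamma(a+1)\Gamma(M-a)}\int_{-\infty}^z(z-s)^{M-a-1}\phi^{(M)}(s)\,ds.\tag{2.3}$$

Given functions $g$, $u>0$ and $W\ge0$ on $I$, we estimate

$$\Lambda_\phi(g,u,W)=\int W\,\phi\Big(\frac{f-g}u\Big)d\lambda_I$$

by the following sum over the validation sample:

$$\hat\Lambda_\phi(g,u,W)=\frac1{N|I|}\sum_{j:\,X_j\in I}\frac{W(X_j)}{\hat A(u(X_j))}\,\psi_{\hat{\mathfrak a}}\Big(\frac{Y_j-g(X_j)}{u(X_j)}\Big).\tag{2.4}$$

Points where $W=0$ contribute zero to both expressions.

**Confidence band.** Let $\pi\in(0,1)$ be the fraction of points that may be missed, let $\tau\in(0,\pi)$ be a tolerance, and let $\zeta\in(0,1)$ be a small constant. Put $\tau_1=\sqrt{1+\tau}$ and choose $\phi$ with $\mathbf 1_{[-1,1]}\le\phi\le\mathbf 1_{[-\tau_1,\tau_1]}$. A pair consisting of $g\in\mathcal G$ and a constant $u\in\mathcal U\cap\tau_1^{\mathbb Z}$ is *accepted* if

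$$nh(g)\hat A(u)\ge\zeta\qquad\text{and}\qquad\hat\Lambda_\phi(g,u,1)\ge1-\pi+\tau/2.\tag{2.5}$$

Take an accepted pair with smallest $u$, and put $\hat f=g$ and $\hat w=\tau_1u$ on $I$. The band is $\hat f\pm\hat w$.

**Selection for $L_q$-loss.** Let $q>0$, $\tau\in(0,1)$ and $\tau_2=\tau/20$. Choose $\phi_\pm\in C_c^\infty(\mathbb R)$ with

$$\big|\phi_\pm(t)-(|t\mp1|^q-|t|^q)\big|\le\tau_2\,(|t\mp1|^q+|t|^q),\qquad t\in\mathbb R.\tag{2.6}$$

Such functions exist by truncation and mollification, since $|t\mp1|^q-|t|^q=o(|t|^q)$ as $|t|\to\infty$.

List $\mathcal G$ in order of nondecreasing bandwidth. If $g$ precedes $g'$, put

$$\Delta=g'-g,\qquad E_\pm=\{\pm\Delta\in\mathcal U,\ nh(g)\hat A(|\Delta|)\ge\zeta\},$$

$$\hat D(g',g)=-\hat D(g,g')=\sum_\pm\hat\Lambda_{\phi_\pm}\big(g,|\Delta|,|\Delta|^q\mathbf 1_{E_\pm}\big),$$

and set $\hat D(g,g)=0$. On $I$, the selected estimator $\check f$ is a minimiser of $g\mapsto\max_{g'}\hat D(g,g')$.

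## 3. Asymptotic upper bounds

Let $\langle\beta\rangle$ be the largest integer strictly below $\beta$. The class $H_I(\beta,L)$ consists of the functions on $I$ whose derivatives of order $0,\dots,\langle\beta\rangle$ are bounded by $L$, the last one being $(\beta-\langle\beta\rangle)$-Hölder with constant $L$.

**Assumption 3.1.**

(i) Relation (1.2) holds uniformly in $x$, with $\mathfrak a_x\in[\mathfrak a_-,\mathfrak a_+]$.

(ii) The functions $\mathfrak a_x$, $\mathfrak b_x$ and $\log\mathfrak c_x$ are Hölder continuous of some positive order.

(iii) $f\in H(\beta_0,L_0)$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. All bounds are uniform over $f\in H(\beta_0,L_0)$, and over error laws sharing the constants and the remainder bound in Assumption 3.1. The constants $c,C$ may change from line to line.

On a cell $I$, let $\mathfrak a,\mathfrak b,\mathfrak c$ be the parameters at its midpoint and put $A(y)=\mathfrak cy^{\mathfrak a}|\log y|^{\mathfrak b}$. For large $n$, $A$ is increasing on $\mathcal U$. Uniformly over cells, $x\in I$, $y,y'\in\mathcal U$ and $\sigma$ in bounded subsets of $[0,\infty)$,

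$$\frac{S_x(\sigma y)}{A(y)}=\sigma^{\mathfrak a}+o(1),\qquad\frac{A(y)}{A(y')}\asymp\Big(\frac y{y'}\Big)^{\mathfrak a}.\tag{3.1}$$

Indeed, the parameters vary over $I$ by $O(n^{-c})$, and $|\log y|\asymp\log n$ on $\mathcal U$. Values of $\sigma$ near zero are covered by monotonicity of $S_x$.

Define $r_h$ by $nhA(r_h)=1$. For all our bandwidths and large $n$ we have $n^{-1/(3\nu)}\le r_h\le n^{-5\nu/2}$.

### 3.1. General bounds

Fix $R\ge1$ such that the finitely many test functions in use are supported in $[-R,R]$.

**Definition 1.** Let $\mathcal V\subset(0,\infty)$ be a compact interval. The pair $(\hat{\mathfrak a},\hat A)$ is *$\eta$-accurate* on $I\times\mathcal V$ if $\hat{\mathfrak a}\in[\mathfrak a_-/2,2\mathfrak a_+]$ and

$$\big|S_x(\sigma y)/\hat A(y)-\sigma^{\hat{\mathfrak a}}\big|\le\eta\qquad\text{for all }x\in I,\ y\in\mathcal V,\ \sigma\in[0,2R].$$

The first result applies to any estimator $g$, any interval $I$ and any validation size $N$. It uses no smoothness.

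**Proposition 3.1.** *Let $g,u,W,\hat{\mathfrak a},\hat A$ be independent of the validation sample, and condition on them. Suppose that $(\hat{\mathfrak a},\hat A)$ is $\eta$-accurate on $I\times\mathcal V$ with $\eta\le1/2$, that $u\in\mathcal V$ wherever $W\ne0$, and that $f-g\le\max\mathcal V$. Put*

$$G(x)=1+\frac{S_x(f(x)-g(x))}{\hat A(u(x))},\qquad V=\int WG\,d\lambda_I,\qquad b=\sup_I\frac W{N|I|\hat A(u)}.$$

*Then*

$$|\mathbb E\hat\Lambda_\phi-\Lambda_\phi|\le C\eta V,\qquad\operatorname{Var}\hat\Lambda_\phi\le\frac C{N|I|}\int\frac{W^2G}{\hat A(u)}\,d\lambda_I\le CbV,\tag{3.2}$$

*and w.o.p.*

$$|\hat\Lambda_\phi-\Lambda_\phi|\le C(\eta+1/\log n)V+Cb\log^3n.\tag{3.3}$$

The next proposition collects the properties of the base estimators. Parts (c) and (d) are decisive. Whatever the shape of $f$, few new observations fall above the estimator, and its error is rarely much smaller than $r_h$.

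**Proposition 3.2.** *Grant Assumption 3.1 and fix $m>0$ and $\gamma\in(0,1)$. W.o.p., for all cells $I$ and all $g=\tilde f_{h,p}\in\mathcal G$:*

(a) $\|f-g\|_\infty\le n^{-2\nu}$.

(b) *If $f\in H_I(\beta,L)$ with $\beta\le p+1$, then*

$$\|f-g\|_{m,I}\le C(Lh^\beta+r_h),\qquad\|f-g\|_{\infty,I}\le C\big(Lh^\beta+r_h(\log n)^{2/\mathfrak a_-}\big).$$

(c) $\int S_x(f(x)-g(x))\,\lambda_I(dx)\le C/(nh)$.

(d) $\lambda_I(|f-g|\le c_\gamma r_h)\le\gamma$, *where $c_\gamma\in(0,1)$ depends only on $\gamma,\beta^*,\mathfrak a_\pm$.*

*In the situation of* (b), *moreover, $|f-g|(x)=O_P(Lh^\beta+r_h)$ uniformly in $x\in I$.*

**Proposition 3.3.** *Grant Assumption 3.1. There is a sequence $\eta_n\to0$ such that w.o.p., on every cell, the estimator (2.2) is $\eta_n$-accurate on $I\times\mathcal U$ and satisfies*

$$\sup_{\mathcal U}|\hat A/A-1|+|\hat{\mathfrak a}-\mathfrak a|\log n\le\eta_n.$$

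### 3.2. Confidence bands

An oracle knowing $f$ would draw around $g$ the band of half-width

$$w_I(g,\pi)=\min\{w\ge0:\ \lambda_I(|f-g|>w)\le\pi\}.$$

**Theorem 3.1.** *Grant Assumption 3.1, let $0<\tau<\pi<1$, and let $\zeta=\zeta(\pi,\beta^*,\mathfrak a_\pm)$ be sufficiently small. Then w.o.p., simultaneously on all cells $I$:*

(i) $\lambda_I(|f-\hat f|>\hat w)\le\pi$;

(ii) $\hat w\le(1+\tau)\min_{g\in\mathcal G}w_I(g,\pi-\tau)$;

(iii) *if $f\in H_I(\beta,L)$ with $\beta\in[\beta_0,\beta^*+1]$, then $\hat w(x)\le C\,r_n(\beta,x)$ for $x\in I$.*

**Remark 1.** No function is removed from $H(\beta_0,L_0)$, and the band does not use $L_0$. Coverage holds on every cell, so the missed points cannot fill any interval of fixed length. For $\mathfrak a_x=2$ and $\mathfrak b_x=0$ the width is $n^{-\beta/(2\beta+1)}$, the very rate that Gaussian noise rules out for $\beta>2\beta_0$.

### 3.3. Exact $L_q$-adaptation

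**Theorem 3.2.** *Grant Assumption 3.1, let $q>0$ and $\tau\in(0,1)$, and let $\zeta=\zeta(\tau,q,\beta^*,\mathfrak a_\pm)$ be sufficiently small. Then w.o.p., simultaneously on all cells,*

$$\|\check f-f\|_{q,I}^q\le(1+\tau)\min_{g\in\mathcal G}\|g-f\|_{q,I}^q.$$

*In particular, $\|\check f-f\|_q^q\le(1+\tau)\min_{g\in\mathcal G}\|g-f\|_q^q$ w.o.p.*

There is no remainder term, and the competing estimators use $n(1-o(1))$ observations. The tail parameters may vary with $x$.

### 3.4. $L_q$-confidence balls

A confidence ball must also control large errors on small sets, which requires a more precise tail. Let $\mathcal F(\delta,L_1)$ be the class of error laws with

$$\big|S_x(y)/(\mathfrak cy^{\mathfrak a})-1\big|\le L_1y^\delta,\qquad x\in[0,1],\ 0<y\le1/L_1,\tag{3.4}$$

for some unknown constants $\mathfrak a\in[\mathfrak a_-,\mathfrak a_+]$ and $\mathfrak c\in[1/L_1,L_1]$. Put

$$r_n(\beta)=n^{-\beta/(\mathfrak a\beta+1)},\qquad\rho_n=n^{-(\beta_0+1/(2q))/(\mathfrak a\beta_0+1)}.$$

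**Theorem 3.3.** *Let $q>0$, $\alpha\in(0,1)$, $L_0$, $L_1$ and $\delta>1/(2\beta_0)$ be given. There are an estimator $\bar f$ and a data-driven radius $\hat\rho$ such that, for all large $n$, all $f\in H(\beta_0,L_0)$ and all error laws in $\mathcal F(\delta,L_1)$,*

$$P(\|\bar f-f\|_q\le\hat\rho)\ge1-\alpha.$$

*If in addition $f\in H(\beta,L)$ with $\beta\in[\beta_0,\beta^*+1]$, then*

$$P\big(\hat\rho\le C(r_n(\beta)+\rho_n)\big)\ge1-\alpha.$$

## 4. Asymptotic lower bounds

In the first two results the errors are independent of the design and have a known density $f_\varepsilon$, positive on $(-\infty,0)$. As in [10, (8.1)] we assume

$$\int_{-\infty}^0\frac{(f_\varepsilon(y+\vartheta)-f_\varepsilon(y))^2}{f_\varepsilon(y)}\,dy\le c_\varepsilon\vartheta^{\mathfrak a},\qquad\vartheta\in(0,1).\tag{4.1}$$

The reflected gamma density with shape $\mathfrak a\in(1/2,2)$ is an example. There the range $|y|\le2\vartheta$ contributes $O(\vartheta^{\mathfrak a})$ by scaling, and elsewhere $|f_\varepsilon(y+\vartheta)/f_\varepsilon(y)-1|\le C\vartheta(1+1/|y|)$.

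Allowing a band to miss some points does not permit a smaller order of width.

**Theorem 4.1.** *Assume (4.1) and let $\beta,L>0$. There is $c>0$ such that every estimator sequence $\hat f$ satisfies*

$$\inf_{f\in H(\beta,L)}P_f\big(\lambda(|\hat f-f|>c\,r_n(\beta))\le1/5\big)\to0.$$

The term $\rho_n$ in Theorem 3.3 cannot be removed.

**Theorem 4.2.** *Assume (4.1), and suppose that for large $n$ we have $P_f(\|\bar f-f\|_q\le\hat\rho)\ge1-\alpha$ for all $f\in H(\beta_0,L_0)$. Then for each $\gamma>0$ there is $c>0$ such that, at $f=0$,*

$$\liminf_{n\to\infty}P_0(\hat\rho\ge c\rho_n)\ge1-2\alpha-\gamma.$$

Comparing the exponents of $\rho_n$ and $r_n(\beta)$ gives the following.

**Corollary 4.1.** *Let $\alpha<1/3$, and let the errors satisfy (4.1) and (3.4) with $2\beta_0\delta>1$. Honest $L_q$-balls over $H(\beta_0,L_0)$ whose radius is $O(r_n(\beta))$ with probability $1-\alpha$, for all $\beta\in[\beta_0,\beta_1]$, exist if and only if*

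$$(2q-\mathfrak a)\beta_1\le2q\beta_0+1.$$

For exponential errors and $\beta_0>1/2$, the range for $L_1$ is thus exactly $[\beta_0,2\beta_0+1]$. We do not determine the range when $2\beta_0\delta\le1$, and we claim no optimality when (4.1) fails.

The authors of [9] doubt that their tail estimation extends to general regular variation. For confidence bands such an obstruction can be proved. Let $S$ be the reflected gamma tail with shape $\mathfrak a\in(1/2,2)$. Let $\mathcal R_n(L_2)$ be the class of error laws with $S_x=S\,l_x$, where $1/2\le l_x\le1$ and

$$|l_x(\sigma y)-l_x(y)|\le L_2/\log n,\qquad\sigma\in[1/2,1],\ y\in(0,1].$$

On $\mathcal U$, the factor $l_x$ varies as slowly as the factor $|\log y|^{\mathfrak b_x}$ in (1.2), but it has no prescribed form.

**Theorem 4.3.** *Let $\beta>2\beta_0$ and let $L_2$ be sufficiently large. Suppose that a band satisfies*

$$P\big(\lambda(|f-\hat f|>\hat w)\le1/5\big)\ge1-\alpha$$

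*for all $f\in H(\beta_0,L_0)$ and all laws in $\mathcal R_n(L_2)$. Then, at $f=0$ and along a suitable sequence of laws in $\mathcal R_n(L_2)$,*

$$\liminf_{n\to\infty}P\big(\sup_x\hat w(x)\ge r_n(\beta)\big)\ge1-2\alpha.$$

Hence the Gaussian barrier at $2\beta_0$ returns when the tail cannot be extrapolated.

## 5. Proofs of the upper bounds

**Proof of Proposition 3.1.** Write $a=\hat{\mathfrak a}$ and $\psi=\psi_a$, and let $\mathcal J^s$ denote Riemann–Liouville integration of order $s$. Then $\Gamma(a+1)\psi'=\mathcal J^{M-a-1}\phi^{(M)}$, and the semigroup property gives

$$\int\psi'(z)(t-z)_+^a\,dz=\mathcal J^M\phi^{(M)}(t)=\phi(t).\tag{5.1}$$

The function $\psi$ vanishes on $(-\infty,-R]$. For $z\ge R+1$, integrating by parts $M$ times shows that $|\psi'(z)|\le Cz^{-a-2}$. Hence $\|\psi\|_\infty\le\int|\psi'|\le C$, uniformly in $a$.

Fix $x$ and put $\theta=f(x)-g(x)$, $u=u(x)$ and $t=\theta/u$. By Fubini's theorem,

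$$\mu:=\mathbb E\Big[\psi\Big(\frac{\theta+\varepsilon}u\Big)\,\Big|\,X=x\Big]=\int_{-R}^\infty\psi'(z)\,S_x(\theta-uz)\,dz.$$

The corresponding second moment is at most $CS_x(\theta+Ru)$.

If $t\le R$, apply Definition 1 with $y=u$ and $\sigma=(t-z)_+$. By (5.1) we obtain $\mu=\hat A(u)(\phi(t)+O(\eta))$, and the second moment is at most $C\hat A(u)$.

If $t>R$, then $\theta\in\mathcal V$ and $\phi(t)=0$. Apply Definition 1 with $y=\theta$ and $\sigma=(1-z/t)_+$. This gives

$$\mu=\hat A(\theta)\big(t^{-a}\phi(t)+O(\eta)\big)=O(\eta)\hat A(\theta).$$

The second moment is at most $C\hat A(\theta)$, and $\hat A(\theta)\le2S_x(\theta)$.

In both cases $|\mu/\hat A(u)-\phi(t)|\le C\eta G(x)$, and the second moment is at most $C\hat A(u)G(x)$. Integration over $x$ proves (3.2).

The summands of (2.4), including the prefactor, are bounded by $Cb$. By Bernstein's inequality, w.o.p.

$$|\hat\Lambda_\phi-\mathbb E\hat\Lambda_\phi|\le C\big(\sqrt{bV}\log n+b\log^2n\big).$$

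Since $\sqrt{bV}\log n\le V/\log n+b\log^3n$, we obtain (3.3). □

In the next two proofs we condition on a training sample for which Propositions 3.2 and 3.3 hold. Proposition 3.1 is applied with $\mathcal V=\mathcal U$ to at most polynomially many statistics, so (3.3) holds w.o.p. for all of them at once.

**Proof of Theorem 3.1.** Let $(g,u)$ satisfy the first condition in (2.5), and write $h=h(g)$. By Proposition 3.2(c),

$$V\le1+C/\zeta,\qquad b\le\frac{nh}{\zeta N|I|}\le Cn^{-\kappa}\log n.$$

Thus $|\hat\Lambda_\phi-\Lambda_\phi|\le\tau/2$ for all such pairs when $n$ is large. Every accepted pair therefore satisfies

$$\lambda_I(|f-g|\le\tau_1u)\ge\Lambda_\phi\ge1-\pi.\tag{5.2}$$

Now take any $g\in\mathcal G$ and put $w=w_I(g,\pi-\tau)$. Parts (a) and (d) of Proposition 3.2 give $c_{1-\pi}r_h\le w\le n^{-2\nu}$. Let $u\in[w,\tau_1w)$ be a grid point. It lies in $\mathcal U$, and $nh\hat A(u)\ge\zeta$ provided that $\zeta\le c_{1-\pi}^{\mathfrak a_+}/2$. Moreover $\Lambda_\phi\ge1-\pi+\tau$, so $(g,u)$ is accepted. This proves (ii), and (5.2) then proves (i).

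For (iii), take $p=\beta^*$ and $h\asymp(n\log^{\mathfrak b}n)^{-1/(\mathfrak a\beta+1)}$, which is admissible by (2.1). Then $h^\beta\asymp r_h\asymp r_n(\beta,x)$ for $x\in I$. Markov's inequality gives $w\le\|f-g\|_{1,I}/(\pi-\tau)$, and Proposition 3.2(b) concludes the proof. □

**Proof of Theorem 3.2.** Write $\ell(g)=\|f-g\|_{q,I}^q$. Let $g$ precede $g'$, and put $h=h(g)$, $\theta=f-g$ and $\Sigma=\ell(g)+\ell(g')$. We claim that

$$\big|\hat D(g',g)-(\ell(g')-\ell(g))\big|\le4\tau_2\Sigma.\tag{5.3}$$

By Proposition 3.2(d) and the quasi-triangle inequality,

$$r_h^q\le2c_{1/2}^{-q}\,\Sigma,\qquad\|\Delta\|_{q,I}^q\le C\Sigma.\tag{5.4}$$

*Step 1: approximation.* Outside $E_+\cup E_-$ we have $|\Delta|\le2\zeta^{1/\mathfrak a_+}r_h$ for large $n$. We also have

$$\big||\theta-\Delta|^q-|\theta|^q\big|\le\tau_2|\theta|^q+C(\tau_2,q)|\Delta|^q.$$

By (5.4), for small $\zeta$ this set contributes at most $2\tau_2\Sigma$ in absolute value to $\ell(g')-\ell(g)$. On $E_\pm$ we apply (2.6) with $t=\theta/|\Delta|$ and multiply by $|\Delta|^q$. Altogether $\sum_\pm\Lambda_{\phi_\pm}$ is within $3\tau_2\Sigma$ of $\ell(g')-\ell(g)$.

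*Step 2: the bound $V\le C\Sigma$.* On $E_\pm$ we have $|\Delta|\ge cr_h$. Where $\theta\le|\Delta|$, we have $G\le3$.

Where $\theta>|\Delta|$, we use that $\hat A(y)\asymp(y/r_h)^{\mathfrak a}/(nh)$ on $\mathcal U$. Since $y^{q-\mathfrak a}$ is monotone, its value at $|\Delta|$ is at most the sum of its values at $cr_h$ and at $\theta$. Hence

$$\frac{|\Delta|^qS_x(\theta)}{\hat A(|\Delta|)}\le C\big(\theta^q+r_h^q\,nh\,S_x(\theta)\big).$$

Proposition 3.2(c) and (5.4) now give $V\le C\Sigma$.

*Step 3: the bound on $b$.* Put $\iota=h/|I|\le n^{-\kappa}$. The function $\Delta$ is a polynomial of degree at most $\beta^*$ on each block of length $h$. Therefore $\iota\sup_I|\Delta|^q\le C\|\Delta\|_{q,I}^q\le C\Sigma$. With $s=|\Delta|/r_h\ge c$, and using (5.4) again,

$$\frac{|\Delta|^q}{N|I|\hat A(|\Delta|)}\le C(\log n)\,\iota s^{q-\mathfrak a}r_h^q\le C(\log n)\,\Sigma\,s^{-\mathfrak a}\min(1,\iota s^q)\le C(\log n)\,\Sigma\,\iota^{\min(1,\mathfrak a/q)}.$$

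Thus $b\log^3n=o(\Sigma)$. The right-hand side of (3.3) is then $o(\Sigma)$, and (5.3) follows.

*Step 4: selection.* By antisymmetry, (5.3) holds for all ordered pairs. Let $g^\circ$ minimise $\ell$. Then $\max_{g'}\hat D(g^\circ,g')\le8\tau_2\ell(g^\circ)$, and so

$$(1-4\tau_2)\ell(\check f)-(1+4\tau_2)\ell(g^\circ)\le\hat D(\check f,g^\circ)\le8\tau_2\ell(g^\circ).$$

Finally, $(1+12\tau_2)/(1-4\tau_2)\le1+\tau$. □

**Proof of Theorem 3.3.** We may assume that three independent samples of size $n$ are available. Assumption 3.1 holds uniformly over $\mathcal F(\delta,L_1)$, with $\mathfrak b_x=0$. All constants used for coverage depend only on known quantities.

*Step 1: the centre.* From the first sample compute the index estimate $\tilde{\mathfrak a}$ of (2.2) on one cell. Let $h_0$ be the largest power of two not exceeding $n^{-1/(\tilde{\mathfrak a}\beta_0+1)}$, and put

$$r_0=h_0^{\beta_0},\qquad\bar r=r_0(\log n)^{3/\mathfrak a_-}.$$

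By Proposition 3.3, w.o.p. the bandwidth $h_0$ is admissible and

$$r_0\asymp r_{h_0}\asymp r_n(\beta_0),\qquad nr_0^{\mathfrak a}\asymp1/h_0,\qquad r_0^q\sqrt{h_0}\asymp\rho_n^q.\tag{5.5}$$

Still on the first sample, compute the estimator of Theorem 3.2 for the exponent $m=4q+2\mathfrak a_+$. Let $\bar f$ be its pointwise projection onto $[\tilde f_{h_0,\beta^*}-\bar r,\ \tilde f_{h_0,\beta^*}+\bar r]$. By Proposition 3.2(b) this interval contains $f$ w.o.p., so the projection does not increase the error. Hence $\theta=f-\bar f$ satisfies w.o.p.

$$\|\theta\|_\infty\le2\bar r,\qquad\|\theta\|_m\le Cr_0,\qquad\|\theta\|_m\le Cr_n(\beta)\ \text{ if }f\in H(\beta,L).\tag{5.6}$$

From now on we condition on such a first sample.

*Step 2: calibration.* Let $g_0$ be the base estimator $\tilde f_{h_0,\beta^*}$ of the second sample. W.o.p. we have $\|f-g_0\|_\infty\le\bar r$ and $\|f-g_0\|_m\le Cr_0$. By the last statement of Proposition 3.2, we can choose $s_0=C_1r_0$ such that $P(|f-g_0|(x)>s_0)\le\alpha/8$ for every $x$. As $\theta$ is fixed, Markov's inequality shows that with probability at least $1-\alpha/4$,

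$$\|\theta\|_q^q\le2\int|\theta|^q\,\mathbf 1(|f-g_0|\le s_0)\,d\lambda.\tag{5.7}$$

Lemma 8.1 constructs from the second sample a pair $(\hat{\mathfrak a},\hat A)$ with $\hat A(y)=\hat{\mathfrak c}y^{\hat{\mathfrak a}}$. W.o.p. this pair is $\sqrt{h_0}$-accurate on $[0,1]\times\mathcal V$, where $\mathcal V=[n^{-1/\nu},2\bar r]$.

Let $\hat e$ be the fraction of the second sample lying strictly above $\bar f$. Its mean is $e=\int S_x(\theta(x))\,dx\le C\|\theta\|_m^{\mathfrak a}$, and w.o.p. $e/2-n^{\kappa-1}\le\hat e\le2e+n^{\kappa-1}$. Define $v$ by $\hat A(v)=\hat e+n^{\kappa-1}$. Then w.o.p.

$$e\le2\hat A(v),\qquad nv^{\mathfrak a}\ge cn^\kappa,\qquad v\le C\big(\|\theta\|_m+n^{-(1-\kappa)/\mathfrak a}\big).\tag{5.8}$$

*Step 3: a substitute for the loss.* Choose smooth functions $\chi,\varphi$ with

$$\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]},\qquad\mathbf 1(1\le|t|\le2)\le\varphi(t)\le\mathbf 1(1/2\le|t|\le4).$$

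Put $\Delta=|g_0-\bar f|$ and, with $I=[0,1]$,

$$\Theta=\Lambda_\chi\big(g_0,s_0,\Delta^q\mathbf 1(\Delta>4s_0)\big)+\sum_u\Lambda_\varphi(\bar f,u,u^q).$$

The sum runs over those $u\in\{v,2v,4v,\dots\}$ with $u\le5s_0$.

Where the first integrand is nonzero, $\Delta\le2|\theta|$. Where $\varphi(\theta/u)\ne0$, $u\le2|\theta|$. Hence $\Theta\le C\|\theta\|_q^q$.

Conversely, suppose that $|f-g_0|\le s_0$ at some point. If $|\theta|>5s_0$ there, then $\Delta>4s_0$ and $|\theta|\le2\Delta$. If $v\le|\theta|\le5s_0$, then $u\le|\theta|\le2u$ for one of the $u$ in the sum. On the event (5.7) we therefore have

$$\|\theta\|_q^q\le2^{q+1}\Theta+2v^q.\tag{5.9}$$

*Step 4: estimation of $\Theta$.* Let $\hat\Theta$ be the corresponding sum of statistics (2.4), computed from the whole third sample. We apply (3.2) with $N=n$ and $\eta=\sqrt{h_0}$.

In the first term $G\le1+C|f-g_0|^{\mathfrak a}/r_0^{\mathfrak a}$. The Cauchy–Schwarz inequality and the $L_m$-bounds give $V\le Cr_0^q$ and a variance of at most $Cr_0^{2q}/(nr_0^{\mathfrak a})\le Cr_0^{2q}h_0$.

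In the term with index $u$, (5.8) gives $V\le Cu^q$ and a variance of at most $Cu^{2q}/(nu^{\mathfrak a})$. Thus, conditionally on the first two samples,

$$\mathbb E|\hat\Theta-\Theta|\le Cr_0^q\sqrt{h_0}+C\sum_uu^q(nu^{\mathfrak a})^{-1/2}.$$

If $q-\mathfrak a/2\ge\kappa\mathfrak a_-/4$, the sum is geometric and at most $Cr_0^q\sqrt{h_0}$. Otherwise each of its $O(\log n)$ terms is at most $Cv^qn^{-\kappa/4}$, by (5.8) and $1\le u/v\le n^{1/\mathfrak a_-}$.

By Markov's inequality there is a known constant $C_2$ such that $|\hat\Theta-\Theta|\le C_2(r_0^q\sqrt{h_0}+v^q)$ with conditional probability at least $1-\alpha/2$. Set

$$\hat\rho^{\,q}=2^{q+1}\big(\hat\Theta_++C_2(r_0^q\sqrt{h_0}+v^q)\big)+2v^q.$$

With probability at least $1-3\alpha/4-o(1)$ we then have

$$\|\theta\|_q^q\le\hat\rho^{\,q}\le C\big(\|\theta\|_q^q+\rho_n^q+v^q\big).$$

Both assertions follow from (5.6) and (5.8), because $n^{-(1-\kappa)/\mathfrak a}\le r_n(\beta)$ by (2.1). □

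## 6. Proofs of the lower bounds

Let $K$ be smooth and supported in $(0,1)$, with $0\le K\le1$ and $K=1$ on an interval of length $9/10$, called the plateau. For $1/h\in\mathbb N$ and $\omega\in[0,u]^{1/h}$ put

$$f_\omega(x)=-\sum_{i=1}^{1/h}\omega_iK(x/h-i+1).$$

If $u=c_Kh^\beta$ with $c_K=c_K(\beta,L)$ small, then $f_\omega\in H(\beta,L)$. One observation has the density $p_\omega(x,y)=f_\varepsilon(y-f_\omega(x))$.

**Proof of Theorem 4.1.** Let $\omega$ be uniform on $\{0,u\}^{1/h}$, with $u=c_Kh^\beta$. Choose $h\asymp n^{-1/(\mathfrak a\beta+1)}$ such that $c_\varepsilon nhu^{\mathfrak a}\le1/200$. By (4.1),

$$\mathbb E_0(dP_{f_\omega}/dP_0)^2\le(1+c_\varepsilon u^{\mathfrak a})^n\le e^{1/(200h)}.$$

Put $\hat\omega_i=u$ if $\hat f<-u/2$ on at least half of the $i$th plateau, and $\hat\omega_i=0$ otherwise. Let $E_\omega$ be the event $\{\lambda(|\hat f-f_\omega|>u/3)\le1/5\}$. On $E_\omega$, the vectors $\hat\omega$ and $\omega$ differ in a fraction of at most $4/9$ of their coordinates. For fixed data, Hoeffding's inequality bounds the prior probability of this by $e^{-1/(162h)}$.

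By the Cauchy–Schwarz inequality, the prior mean of $P_{f_\omega}(E_\omega)$ is at most $\exp\{(1/200-1/162)/(2h)\}$, which tends to zero. □

For the other two proofs, let the $\omega_i$ be i.i.d. and let $\bar P$ be the resulting mixture law of the sample. Let $p_*$ be a density that is $h$-periodic in $x$ and dominates all $p_\omega$. For an independent copy $\omega'$ of $\omega$ put

$$\xi(\omega_1,\omega_1')=\int_0^h\!\!\int\frac{(p_\omega-p_*)(p_{\omega'}-p_*)}{p_*}\,dy\,dx.$$

Then

$$1+\chi^2(\bar P,p_*^{\otimes n})=\mathbb E\Big(1+\sum_i\xi(\omega_i,\omega_i')\Big)^n\le\big(\mathbb E\,e^{n\xi(\omega_1,\omega_1')}\big)^{1/h}.\tag{6.1}$$

**Proof of Theorem 4.2.** Take $p_*(x,y)=f_\varepsilon(y)$, $u=c_Kh^{\beta_0}$ and $h\asymp n^{-1/(\mathfrak a\beta_0+1)}$ with $c_\varepsilon nhu^{\mathfrak a}\le1$. Let $\omega_i=u$ with probability $c_1\sqrt h$, and $\omega_i=0$ otherwise.

Then $\xi$ vanishes unless both arguments equal $u$, and $n\xi(u,u)\le1$. The right-hand side of (6.1) is thus at most $\exp(c_1^2(e-1))$. For small $c_1$, the total variation distance between $\bar P$ and $P_0$ is at most $\gamma$.

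With prior probability tending to one, $\|f_\omega\|_q^q\ge c_1u^q\sqrt h/2\asymp\rho_n^q$. Consider the event $E=\{\|\bar f\|_q\le\hat\rho<c\rho_n\}$. For small $c$, the ball contains no such $f_\omega$ on $E$. Hence $\bar P(E)\le\alpha+o(1)$, and

$$P_0(\hat\rho<c\rho_n)\le P_0(E)+\alpha\le2\alpha+\gamma+o(1).\qquad\square$$

**Proof of Theorem 4.3.** Choose $\beta'\in(2\beta_0,\beta)$, and choose $h$ such that $u=c_Kh^{\beta_0}\asymp r_n(\beta')$. Then $n^2hu^{2\mathfrak a}\to0$. Put $u_-=3r_n(\beta)$, so that $\log(u/u_-)\asymp\log n$. Let $\omega_i=0$ with probability $1/2$, and otherwise let $\log\omega_i$ be uniform on $[\log u_-,\log u]$.

Take $p_*=\mathbb Ep_\omega$. This is the model with frontier zero and errors $\varepsilon-\omega_1K_x$, where $\varepsilon$ is reflected gamma and $K_x=K(x/h-\lfloor x/h\rfloor)$.

We check that this error law lies in $\mathcal R_n(L_2)$. For $y>0$ the function $F_x(y)=P(\omega_1K_x<y)$ takes values in $[1/2,1]$, and it is Lipschitz in $\log y$ with constant $C/\log n$. For $y\le1$, the conditional density of $|\varepsilon|/y$ given $|\varepsilon|<y$ is at most $Ct^{\mathfrak a-1}$, and $\int_0^1t^{\mathfrak a-1}|\log(1-t)|\,dt<\infty$. Therefore

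$$l_x(y)=\mathbb E\big[F_x(y-|\varepsilon|)\,\big|\,|\varepsilon|<y\big]=F_x(y)+O(1/\log n),$$

which has the required properties.

Since $p_*\ge f_\varepsilon/2$, condition (4.1) gives $|\xi|\le8c_\varepsilon hu^{\mathfrak a}$. Moreover $\mathbb E\xi=0$. Hoeffding's lemma and (6.1) yield

$$\chi^2(\bar P,p_*^{\otimes n})\le\exp(Cn^2hu^{2\mathfrak a})-1\to0.$$

Let $E$ be the event that $\sup\hat w<r_n(\beta)$ and that the band misses the zero function on a set of measure at most $1/5$. With prior probability tending to one, $|f_\omega|\ge u_-$ on a set of measure greater than $2/5$. On $E$ the band then misses $f_\omega$ on a set of measure greater than $1/5$.

The gamma law itself belongs to $\mathcal R_n(L_2)$, so $\bar P(E)\le\alpha+o(1)$. The same bound holds under $p_*^{\otimes n}$, and honesty under that law completes the proof. □

## 7. Auxiliary lemmas

We prove Proposition 3.2. Fix $h$ and $p$, and write $g=\tilde f_{h,p}$. Condition on the numbers $n_B$ of training points in the blocks; w.o.p. they all lie in $[nh/2,2nh]$. The blocks are then independent, and the observations within a block are i.i.d. The three lemmas refer to this conditional law and to large $n$.

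The first lemma is a blockwise analogue of [9, Theorem 3.1].

**Lemma 7.1.** *There are variables $Z_B$, each depending only on the data in $B$, such that*

$$P(Z_B>sr_h)\le C\exp(-cs^{\mathfrak a}),\qquad1\le s\le(\log n)^{2/\mathfrak a_-},$$

*and $\sup_B|f-g|\le C(Lh^\beta+Z_B)$ whenever $f\in H_B(\beta,L)$ with $\beta\le p+1$.*

*Proof.* By equivalence of norms there is $C_0=C_0(\beta^*)$ such that every polynomial $Q$ of degree at most $\beta^*$ satisfies

$$\|Q\|_{\infty,B}\le C_0\|Q\|_{1,B},\qquad h\|Q'\|_{\infty,B}\le C_0\|Q\|_{\infty,B}.$$

Split $B$ into $J=\lceil4C_0^2\rceil$ equal parts. Let $Z_B$ be the maximum, over these parts, of the smallest $|\varepsilon_j|$ in the part. By (3.1),

$$P(Z_B>sr_h)\le J\big(1-A(sr_h)/(2J)\big)^{n_B},$$

which gives the tail bound.

Let $Q_0$ be a Taylor polynomial with $|f-Q_0|\le Lh^\beta$ on $B$, and put $Q=g-Q_0+Lh^\beta+Z_B$. The polynomial $Q_0+Lh^\beta$ is feasible, so $\int Q\,d\lambda_B\le2Lh^\beta+Z_B$. Also $Q\ge0$ at some point of each part, so $Q\ge-C_0\|Q\|_{\infty,B}/J$ on $B$. Consequently

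$$\|Q\|_{\infty,B}\le C_0(2Lh^\beta+Z_B)+\frac{2C_0^2}J\|Q\|_{\infty,B}.$$

Since $2C_0^2/J\le1/2$, the claim follows. □

The next argument is taken from the scenario approach to convex programming of Calafiore and Campi [4].

**Lemma 7.2.** *Put $e_B=\int S_x(f(x)-g(x))\,\lambda_B(dx)$ and $k=p+1$. Then, for $s\in(0,1)$,*

$$\mathbb Ee_B\le\frac k{n_B+1},\qquad P(e_B>s)\le(n_B+1)^k(1-s)^{n_B-k}.$$

*Proof.* Consider the polynomials $Q$ with $\sup_B|Q|\le n$ that are strictly better than $g$ in the lexicographic order of $(\int Q,\int Q^2)$. They form a convex subset of $\mathbb R^k$, which does not meet the intersection of the half-spaces $\{Q(X_j)\ge Y_j\}$. These half-spaces have the common point $g$. By Helly's theorem, $g$ is therefore already the fit to some subset of at most $k$ observations.

Now $e_B$ is the probability that a new observation in $B$ lies strictly above $g$. Among $n_B+1$ observations, any one that lies strictly above the fit to the others belongs to every subset determining the full fit. There are at most $k$ such observations, and exchangeability gives the first bound.

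If $e_B>s$, then the fit to some subset of at most $k$ observations has exceedance probability greater than $s$, yet none of the other observations exceeds it. A union bound over the subsets gives the second bound. □

**Lemma 7.3.** *Let $\gamma\in(0,1)$. There is $c=c(\gamma,\beta^*,\mathfrak a_\pm)>0$ such that, with probability at least $1-\gamma$, the restriction of $g$ to $B$ lies outside*

$$\mathcal Q=\Big\{Q:\ \deg Q\le p,\ \ \lambda_B(|f-Q|\le cr_h)\ge\gamma,\ \ \sup_B|f-Q|\le n^{-2\nu}\Big\}.$$

*Proof.* We first cover $\mathcal Q$ by few small balls. Put $k=\lceil2/\gamma\rceil$. By Bonferroni's inequality, among any $k$ sets of $\lambda_B$-measure at least $\gamma$ there are two whose intersection has measure at least $k^{-2}$. The Remez inequality [2, Section 5.1] states that

$$\sup_B|Q|\le(4/\lambda_B(E))^p\sup_E|Q|$$

for measurable $E\subset B$ and $\deg Q\le p$. Hence among any $k$ members of $\mathcal Q$, two are at uniform distance less than $s:=C_\gamma cr_h$, where $C_\gamma=3(4k^2)^{\beta^*}$. So $\mathcal Q$ is covered by fewer than $k$ open balls of radius $s$, with nonrandom centres in $\mathcal Q$.

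If $g\in\mathcal Q$, the constraint $\sup_B|g|\le n$ is inactive, so $g$ passes through an observation. Then $|\max_j(Y_j-Q(X_j))|<s$ for one of the centres $Q$. For a fixed centre put $\theta=f-Q$ and $e_\pm=\int S_x(\theta(x)\pm s)\,\lambda_B(dx)$. The event in question has probability at most

$$n_B(e_+-e_-)(1-e_-)^{n_B-1}.\tag{7.1}$$

Choose $T>1$ with $((T+1)/(T-1))^{\mathfrak a_+}<1+\gamma/(2k)$. By (3.1),

$$S_x(\theta+s)\le\begin{cases}(1+\gamma/(2k))\,S_x(\theta-s),&\theta\ge Ts,\\[2pt]2((T+1)C_\gamma c)^{\mathfrak a}/(nh),&\theta<Ts.\end{cases}$$

Since $n_Be_-(1-e_-)^{n_B-1}\le1$, expression (7.1) is at most $\gamma/(2k)+4((T+1)C_\gamma c)^{\mathfrak a}$. For small $c$ this is at most $\gamma/k$. Summing over the centres completes the proof. □

**Proof of Proposition 3.2.** Each cell contains at least $n^\kappa$ blocks. Consider the average, over the blocks of a cell, of independent variables with values in $[0,(\log n)^C]$. By Hoeffding's inequality, w.o.p. it exceeds its mean by at most $1/\log n$. We apply this three times.

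By Lemma 7.1, w.o.p. $Z_B/r_h\le(\log n)^{2/\mathfrak a_-}$ for all blocks. Truncated at this level, the variables $Z_B/r_h$ have bounded $m$th moments. This gives (b), and the tail bound of the lemma gives the final statement of the proposition. Part (a) follows from (b) with $\beta=\beta_0\wedge1$, because $h^{\beta_0\wedge1}\le n^{-6\nu}$ and $r_h\le n^{-5\nu/2}$.

By Lemma 7.2, w.o.p. $n_Be_B\le\log^2n$ for all blocks, and $\mathbb E(n_Be_B)\le p+1$. Averaging the truncated variables gives (c).

Finally, apply Lemma 7.3 with $\gamma/3$ in place of $\gamma$. W.o.p. the fraction of blocks of $I$ with $g\in\mathcal Q$ is at most $2\gamma/3$. By (a), each remaining block satisfies $\lambda_B(|f-g|\le cr_h)<\gamma/3$. This gives (d). □

## 8. Proofs for the tail estimators

**Proof of Proposition 3.3.** By Proposition 3.2(a), w.o.p. the count in (2.2) lies between the two counts

$$\#\{j\le n-N:\ X_j\in I,\ \varepsilon_j>-y_i(1\pm n^{-\nu})\}.$$

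These are binomial, with means $(n-N)|I|A(y_i)(1+o(1))\ge n^{1-2\kappa}$. Chernoff's bound gives $\hat A(y_i)/A(y_i)=1+o(1)$ w.o.p.

The function $s\mapsto\log(\hat A/A)(n^{-s})$ is a linear combination of $1$, $s$ and $\log s$, and it is $o(1)$ at $s=\nu,\nu/2,\nu/3$. The interpolation matrix does not depend on $n$, and it is invertible because the logarithm is strictly concave. So all three coefficients are $o(1)$.

It follows that $\hat A/A\to1$ uniformly on $\mathcal U$. The coefficient of $s$ is $(\mathfrak a-\hat{\mathfrak a})\log n$, which gives the bound on $\hat{\mathfrak a}$. Accuracy now follows from (3.1). □

For Theorem 3.3 the bias that the frontier induces in the tail estimate (see [10, Section 7, paragraph C]) has to be removed to high order. We use Richardson extrapolation.

**Lemma 8.1.** *Assume (3.4) with $2\beta_0\delta>1$, assume (5.5), and let $\bar f$ be a fixed function with $\|f-\bar f\|_\infty\le2\bar r$. From $n$ observations one can construct $\hat A(y)=\hat{\mathfrak c}y^{\hat{\mathfrak a}}$ such that w.o.p. $(\hat{\mathfrak a},\hat A)$ is $\sqrt{h_0}$-accurate on $[0,1]\times[n^{-1/\nu},2\bar r]$.*

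*Proof.* Choose $\beta'\in(1/(2\delta),\beta_0)$ and an integer $k$ with $(k+1)(\beta_0-\beta')>1/2$. Put $y_0=h_0^{\beta'}$ and $\theta=f-\bar f$. Let $\hat T(y)$ be the fraction of residuals $Y_j-\bar f(X_j)$ exceeding $-y$. For $y\asymp y_0$,

$$\mathbb E\hat T(y)=\int S_x(y+\theta(x))\,dx=\mathfrak cy^{\mathfrak a}\big(1+O(y_0^\delta)\big)\int(1+\theta/y)^{\mathfrak a}\,d\lambda.$$

The function $z\mapsto\log\int(1+z\theta/\bar r)^{\mathfrak a}d\lambda$ vanishes at zero, and its first $k+1$ derivatives are bounded by constants on $|z|\le1/4$. Expand it at $z=\bar r/y$ and apply Chernoff's bound to $\hat T$. We find numbers $m_1,\dots,m_k$ such that w.o.p.

$$\log\hat T(sy_0)=\log(\mathfrak cy_0^{\mathfrak a})+\mathfrak a\log s+\sum_{i=1}^km_is^{-i}+O(\xi_n),\qquad s=1,\dots,k+2.\tag{8.1}$$

By (5.5) and the choice of $\beta'$ and $k$, the remainder satisfies

$$\xi_n=y_0^\delta+(\bar r/y_0)^{k+1}+(ny_0^{\mathfrak a})^{-1/2}\log n=O\big(n^{-c}\sqrt{h_0}\big).$$

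A nonconstant linear combination of $1,\log s,s^{-1},\dots,s^{-k}$ has as its derivative $s^{-k-1}$ times a nonzero polynomial of degree at most $k$. By Rolle's theorem it has at most $k+1$ positive zeros. Hence (8.1) without its remainder is a linear system with a fixed invertible matrix.

Solving this system estimates $\log(\mathfrak cy_0^{\mathfrak a})$ and $\mathfrak a$ with errors $O(\xi_n)$. The resulting power function satisfies $\hat A(y)=\mathfrak cy^{\mathfrak a}(1+O(\xi_n\log n))$ on $[n^{-1/\nu},2\bar r]$. On this interval, (3.4) gives

$$\sup_{x\in[0,1],\ \sigma\le2R}\big|S_x(\sigma y)/\hat A(y)-\sigma^{\hat{\mathfrak a}}\big|=O(\xi_n\log n)=o\big(\sqrt{h_0}\big).\qquad\square$$
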